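\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\tp}{\intercal}

\begin{document}
\title[Samplets beyond cluster trees]{Samplets beyond cluster trees:
Fast orthonormal bases for scattered data of mixed smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Samplets are orthonormal multiscale bases for data on $N$ scattered
points. Their compression rate deteriorates with the dimension $d$. We
ask whether this can be avoided for data of dominating mixed smoothness
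$s>1/2$. For sparse bases, it cannot: on uniformly random points, every
orthonormal basis with $N^{1+o(1)}$ nonzero entries has a worst case
error of at least $N^{-2s/d-o(1)}$, even if $N/48$ coefficients are kept.
We then give a randomized construction of nonlocal orthonormal bases
whose setup and transform, up to a prescribed accuracy, cost $N$ times a
polylogarithmic factor for fixed $d$. Up to logarithms, $n$ coefficients
give the optimal error $n^{-s}$. This holds on every point set if
$s\le1$, and for every $s$ if a fixed fraction of the points is uniformly
random. For arbitrary points and $s>1$, it holds down to the error level
$1/N$, or down to $N^{-(s+1)/2}$ after a setup of cost about $N^{3/2}$.
For superalgebraically decaying coordinate weights, the upper bounds are
uniform in $d$, with arbitrarily small powers in place of the logarithms.
\end{abstract}
\maketitle

\section{Introduction}
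Transform coding rests on three properties of a basis. It is orthonormal,
the change of basis is cheap, and smooth data have few relevant
coefficients. Wavelets provide all three on grids. Building on Tausch and
White \cite{TW03}, Harbrecht and Multerer \cite{HM21} obtained them for
scattered points. Their \emph{samplets} are discrete signed measures
which live on the clusters of a tree and annihilate polynomials. Other
primitives are considered in \cite{BM24}, and the relation to the
multiwavelets of \cite{Alp93} is studied in \cite{GMQ26}.

For data with $s$ bounded derivatives on evenly spread points in
$[0,1]^d$, keeping $n$ samplet coefficients results in an error of order
$n^{-s/d}$. The lack of robustness in $d$ is pointed out in \cite{HM21},
where the extension to high dimensions is left as the task for future
work. Different clustering strategies and anisotropic vanishing moments
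are proposed there as the means.

The standard assumption under which the exponent becomes independent of
$d$ is dominating mixed smoothness. Hyperbolic crosses and sparse grids
then yield the rate $n^{-s}$ up to logarithms, see \cite{BG04,DTU18}. The
associated fast transforms need points with a product structure. This
also applies to the recent high-dimensional methods based on samplets and
interpolets \cite{GHM25,HR26}. For random points, least squares fits are
stable \cite{CDL13}, and hyperbolic wavelet fits can be computed rapidly
\cite{LPU23}. These methods produce an approximant rather than an
orthonormal change of basis, and they rely on a well-conditioned Gram
matrix. For general points, a dense QR decomposition provides a basis, but
at essentially cubic cost for the setup and quadratic cost for each
transform.

In this article, we first show that, for data of mixed smoothness on
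uniformly random points, the dependence on $d$ is forced by sparsity. No
balanced cluster tree and no choice of $N^{o(1)}$ primitives per cluster
can raise the exponent beyond $2s/d$. We then show that the three
properties above can nevertheless be had together, if locality is given
up. We construct orthonormal bases with setup and transform of almost
linear cost and with the exponent $s$. The result holds for all point
sets if $1/2<s\le1$, and for all $s>1/2$ if a fixed fraction of the points
is uniformly random. In the remaining case of arbitrary points and $s>1$,
we obtain the exponent $s$ only down to an error level, whose exponent is
again independent of $d$.

The construction is algebraic. It starts from any list of up to
$cN/\log N$ normalized primitives with moderately overlapping supports.
They may be arbitrarily close to linear dependence, and no cluster tree is
needed. The main idea is to change the $k$-th primitive by $k/N$ at a
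single data point. This is little enough to preserve approximation rates
up to $1/n$. At the same time, it is just enough to make the Gram matrix
invertible at almost linear cost. The solver for this task combines known
tools: recursive preconditioning \cite{AV89,ST14,DMY25}, row sampling by
leverage scores \cite{SS11}, and a chain of decreasing regularizations
\cite{KLM17}. We keep the name samplets for the resulting measures, since
they are orthonormal and have vanishing moments with respect to the
perturbed primitives.

Section~\ref{sec:setting} fixes the setting and states the main results.
The lower bound is proven in Section~\ref{sec:lower}.
Section~\ref{sec:solver} provides the linear solver, which enters the
construction of the basis in Section~\ref{sec:construction} and the
transform in Section~\ref{sec:transform}. The compression estimates follow
in Section~\ref{sec:compression}, and Section~\ref{sec:conclusion}
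discusses what remains open.

\section{Samplets and mixed smoothness}\label{sec:setting}
Let $X$ consist of points $x_1,\ldots,x_N\in[0,1]^d$, which need not be
distinct. We identify the signed measure $\sum_iu_i\delta_{x_i}$ with
$u\in\R^N$. An orthonormal basis is then an orthogonal matrix
$\Sigma=[\sigma_1,\ldots,\sigma_N]$. We write $\|\cdot\|$ for the
Euclidean and the spectral norm, and $\Pi_n$ for the orthogonal projection
onto the span of $\sigma_1,\ldots,\sigma_n$. For a function $f$, set
\[
f_X:=N^{-1/2}[f(x_i)]_{i=1}^N,\qquad E_n(f):=\|f_X-\Pi_nf_X\|.
\]
Thus, $E_n(f)$ is the root mean square error if the first $n$ coefficients
are kept. If the $n$ largest ones are kept instead, the error is denoted
by $E_n^\star(f)\le E_n(f)$.

\begin{definition}
Let $s>1/2$ and $1\ge\gamma_1\ge\dots\ge\gamma_d>0$. The space
$H^s_\gamma$ is the Hilbert tensor product of $d$ copies of $H^s(0,1)$,
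where the $i$-th copy carries the norm
\[
\Big(\big|\textstyle\int g\big|^2
+\gamma_i^{-2}\big\|g-\int g\big\|_{H^s(0,1)}^2\Big)^{1/2}.
\]
\end{definition}

The elements of $H^s_\gamma$ are continuous. We treat two settings at
once. In both, $\Lambda(n)$ denotes a generic nondecreasing factor which
does not depend on $X$ or $f$.
\begin{enumerate}
\item[(F)] The dimension is fixed and all $\gamma_i=1$. Then $H^s_\gamma$
is the usual space $H^s_{\mathrm{mix}}$. Here,
$\Lambda(n)\le C\log^C(2n)$, where $C$ may depend on $d$.
\item[(W)] The dimension is arbitrary, and the weights are taken from a
fixed sequence with $\sum_{i\ge1}\gamma_i^\delta<\infty$ for all
$\delta>0$. Here, $\Lambda(n)\le C_\delta n^\delta$ for all $\delta>0$,
and \emph{no constant depends on $d$}.
\end{enumerate}
Constants may depend on $s$, on the weight sequence and on the number
$\varrho$ below. Throughout, $N$ exceeds such a constant.

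We count operations in exact real arithmetic, with elementary functions
and random numbers at unit cost. To \emph{apply} a matrix means to apply
a linear map that differs from it by at most a prescribed
$\varepsilon\in(0,1)$ in the spectral norm. The symbol $\Ot$ hides a
power of $\log(N/\varepsilon)$ with an absolute exponent.

\begin{theorem}\label{thm:main}
Let $s>1/2$ and consider setting \emph{(F)} or \emph{(W)}. In each of the
cases below, a randomized algorithm sets up an orthonormal basis $\Sigma$
such that, with probability at least $1-2/N$, both $\Sigma^\tp$ and
$\Sigma$ can be applied at cost $\Ot(\Lambda(N)N)$, and
\begin{equation}\label{eq:main}
E_n(f)\le\Lambda(n)\,(n^{-s}+e_N)\,\|f\|_{H^s_\gamma}
\quad\text{for all }f\in H^s_\gamma\text{ and }2\le n\le N.
\end{equation}
\begin{enumerate}
\item[(a)] $X$ is arbitrary, $s\le1$, and $e_N=0$.
\item[(b)] At least $\varrho N$ of the points are independent and
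uniformly distributed, where $\varrho>0$ is given, and $e_N=0$. The other
points are arbitrary and may depend on the random ones. The algorithm is
not told which points are random.
\item[(c)] $X$ is arbitrary, $s>1$, and $e_N=N^{-1}$.
\item[(d)] $X$ is arbitrary, $s>1$, and $e_N=N^{-(s+1)/2}$.
\end{enumerate}
The setup costs $\Ot(\Lambda(N)N)$ in cases \emph{(a)--(c)} and
$\Ot(\Lambda(N)N^{3/2})$ in case \emph{(d)}.
\end{theorem}

\begin{remark}
The exponent $s$ in \eqref{eq:main} cannot be improved by any basis. Let
the points be uniformly random and $n\le cN/\log N$, and consider $n+1$
disjoint bumps of width $1/(n+1)$ in the first variable. With high
probability, each has $\gtrsim N/n$ points in its middle third. Some
nonzero combination $f$ of the bumps satisfies $\Pi_nf_X=0$, whence
$E_n(f)=\|f_X\|\gtrsim\|f\|_{L^2}\gtrsim n^{-s}\|f\|_{H^s_\gamma}$.
\end{remark}

The next theorem shows that such bases cannot be sparse if $d\ge3$.

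\begin{theorem}\label{thm:lower}
Let $d\ge2$, $s>1/2$ and $0<\zeta\le1/2$, and let the points be
independent and uniformly distributed. Fix an integer $1\le K\le N$. With
probability at least $1-\zeta$, the following holds. For every orthonormal
basis $\Sigma$ with at most $KN$ nonzero entries, there is a smooth
function $f$ with $\|f\|_{H^s_\gamma}\le1$, which is a sum of $d$
univariate functions, such that
\[
E_n^\star(f)\ge c\,K^{-s-1}N^{-2s/d}\quad\text{for all }n\le N/48.
\]
Here, $c>0$ depends only on $d$, $s$, $\gamma$ and $\zeta$.
\end{theorem}

A samplet basis on a cluster tree of depth $J$ with at most $Q$ basis
elements per cluster has at most $Q(J+1)N$ nonzero entries. If
$Q(J+1)=N^{o(1)}$, a bound $E^\star_n(f)\lesssim n^{-t}\|f\|_{H^s_\gamma}$
that is uniform in $n$ and $N$ therefore requires $t\le2s/d$, however the
tree and the primitives are adapted to $X$.

\section{Limits of sparse bases}\label{sec:lower}
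A sparse measure can only be small on all univariate functions if its
points come close to each other in every coordinate. Random points do not
admit enough of these coincidences. We set
\[
k:=2K,\qquad M:=8k\Big(\frac{eN}{\zeta k}\Big)^{2/d}.
\]
For $S\subset X$, sort the points of $S$ along each of the $d$ axes. Let
$c(S)$ be the total number of gaps between consecutive coordinates which
are shorter than $2/M$.

\begin{lemma}\label{lem:gaps}
With probability at least $1-\zeta$, it holds $c(S)<d|S|/2$ for all
$S\subset X$ with $1\le|S|\le k$.
\end{lemma}

\begin{proof}
Let $|S|=t\ge2$. The joint density of $j$ prescribed spacings of $t$
uniform points in $[0,1]$ is at most $t^j$. The axes are independent,
there are fewer than $2^{dt}$ sets of gaps, and $2t/M\le1$. Hence,
$c(S)\ge dt/2$ has probability at most $2^{dt}(2t/M)^{dt/2}$. There are at
most $(eN/t)^t$ sets of size $t$. Since $d\ge2$, we have
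\[
\frac{eN}{t}\Big(\frac{8t}{M}\Big)^{d/2}
\le\frac{eN}{k}\Big(\frac{8k}{M}\Big)^{d/2}=\zeta.
\]
The probability of failure is thus at most $\sum_{t\ge2}\zeta^t\le\zeta$.
\end{proof}

Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with
$\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. Put
$\chi_{i,l}(x):=\chi(Mx^{(i)}-l)$, where $x^{(i)}$ is the $i$-th
coordinate of $x$, and write $(g,\sigma):=\sum_{x\in X}\sigma(x)g(x)$. The
following argument adapts the proof of the $\ell^1$ restricted isometry
property of expanders in \cite{BGI08}.

\begin{lemma}\label{lem:sparse}
On the event of Lemma~\ref{lem:gaps}, every unit vector $\sigma$ with at
most $k$ nonzero entries satisfies
$\sum_{i,l}(\chi_{i,l},\sigma)^2\ge1/(2dk^2)$.
\end{lemma}

\begin{proof}
Order the support of $\sigma$ such that the moduli $w_1\ge w_2\ge\cdots$
of the entries decrease, and put $w_t:=0$ beyond the support. A point
\emph{collides} on the axis $i$ if its $i$-th coordinate is at distance
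less than $2/M$ from that of an earlier point. Let $c_t$ be the number of
axes on which the $t$-th point collides, and let $S_t$ consist of the
first $t$ points. On each axis, the short gaps join the points of $S_t$
into groups, and the earliest point of a group does not collide.
Therefore, $c_1+\dots+c_t\le c(S_t)$, and so
$\sum_{j\le t}(d-2c_j)\ge1$.

For fixed $i$ and $x$, the sequence $[\chi_{i,l}(x)]_l$ is a probability
vector. These vectors have disjoint supports for the points which do not
collide on the axis $i$. The triangle inequality and summation by parts
give
\[
\sum_{i,l}|(\chi_{i,l},\sigma)|\ge\sum_tw_t(d-2c_t)
=\sum_t(w_t-w_{t+1})\sum_{j\le t}(d-2c_j)\ge w_1\ge k^{-1/2}.
\]
At most $2dk$ terms on the left are nonzero, so the Cauchy--Schwarz
inequality yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f:=M^{-s}\sum_{i,l}\xi_{i,l}\chi_{i,l}$ with independent random signs
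$\xi_{i,l}$. The $j$-th derivative of each of its $d$ univariate summands
is $\Oc(M^{j-s})$. By interpolation, $\|f\|_{H^s_\gamma}\lesssim1$ for all
signs.

At least $N/2$ basis vectors $\sigma$ have at most $k$ nonzero entries.
For each of them, $(f,\sigma)$ is a Rademacher sum with variance at least
$V:=M^{-2s}/(2dk^2)$. By the Paley--Zygmund inequality,
$(f,\sigma)^2\ge V/2$ has probability at least $1/12$. Hence, for some
choice of signs, this holds for at least $N/24$ basis vectors. After
$n\le N/48$ of them are removed, at least $N/48$ remain. Thus,
$E_n^\star(f)^2\ge V/96$. Since $M\lesssim KN^{2/d}$, normalizing $f$
completes the proof.
\end{proof}

\section{Graded linear systems}\label{sec:solver}
\subsection{Dictionaries and random sampling}
The next three sections do not use any geometry.

\begin{definition}
A matrix $A=[a_1,\ldots,a_r]\in\R^{N\times r}$ with $r\le N$ is a
\emph{dictionary of overlap $p\ge1$} if $\|a_k\|\le1$ for all $k$ and each
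row has at most $p$ nonzero entries. A positive diagonal matrix
$D\in\R^{r\times r}$ is \emph{$m$-graded} if
\[
\#\{k:D_{kk}\le t^2\}\le m+tN\quad\text{for all }t>0.
\]
\end{definition}

In particular, $D$ is $0$-graded if and only if its $k$-th smallest entry
is at least $(k/N)^2$ for all $k$. Gradedness is preserved by enlarging
entries and by passing to principal submatrices. The Cauchy--Schwarz
inequality in each row shows that
\begin{equation}\label{eq:overlap}
\|Ac\|^2\le p\sum_k\|a_k\|^2c_k^2\le p\|c\|^2.
\end{equation}

We call an event \emph{very likely} if it fails with probability
$\Ot((\varepsilon/N)^3)$. The intersection of $\Ot(1)$ such events is very
likely, and hence fails with probability at most $N^{-2}$.

Two standard facts will be used. First, let $Y_i$ be independent positive
semidefinite $r\times r$ matrices with $\|\sum_i\mathbb EY_i\|\le1$, each
of which is deterministic or bounded by $R$ in norm. The matrix Bernstein
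inequality \cite[Theorem~1.4]{Tro12} gives
\begin{equation}\label{eq:bernstein}
\mathbb P\Big(\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|>\eta\Big)
\le2r\,e^{-\eta^2/(3R)},\qquad0<\eta\le1.
\end{equation}
Second, a normalized Gaussian matrix $\Gamma$ with
$\Oc(\log(N/\varepsilon))$ rows very likely preserves the squared norms of
$N$ given vectors up to a factor $2$. Let $A_{i\cdot}$ denote the $i$-th
row of $A$, and let $F$ have $\Oc(N)$ rows. By forming $\Gamma F$, all the
numbers $\|FA_{i\cdot}^\tp\|^2$ can thus be estimated up to a factor $2$
with $\Ot(1)$ applications of $F^\tp$ and $\Ot(pN)$ further operations. We
refer to this device from \cite{SS11} as \emph{sketching}.

\subsection{A multilevel preconditioner}
Multiplying a $0$-graded regularization by $4$ halves the effective size
of the system, while two Chebyshev steps compensate for a factor $4$ in the
condition number. This balance leads to a W-cycle with the same amount of
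work on each level.

\begin{lemma}\label{lem:precond}
Let $A$ be a dictionary of overlap $p$, let $D$ be $0$-graded and
$M:=A^\tp A+D$. Very likely, one can set up at cost $\Ot(pN)$ a symmetric
matrix $B$ with
\[
\kappa^{-1}M^{-1}\preceq B\preceq M^{-1},\qquad\kappa=\Oc(\log N),
\]
whose exact product with a vector costs $\Ot(pN)$.
\end{lemma}

\begin{proof}
We may assume that $p\le N$ and that $D_{kk}\ge(k/N)^2$. Set
$L:=2\lceil\log_2N\rceil$ and $\eta:=1/(16L)$. For $0\le\ell\le L$, let
\[
N_\ell:=2^{-\ell}N,\qquad M_\ell:=A^\tp A+4^\ell D,\qquad
\mathcal I_\ell:=\{k:4^\ell D_{kk}<p/\eta^2\}.
\]
The sets $\mathcal I_\ell$ decrease and satisfy
$|\mathcal I_\ell|\le N_\ell\sqrt p/\eta$. In particular,
$\mathcal I_L=\emptyset$.

\emph{Removing columns.} Let $A_\ell$ be obtained from $A$ by setting the
columns outside $\mathcal I_\ell$ to zero, and let
$M_\ell':=A_\ell^\tp A_\ell+4^\ell D$. By \eqref{eq:overlap}, we have
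$\|(A-A_\ell)c\|^2\le\eta^24^\ell c^\tp Dc$. The triangle inequality yields
\begin{equation}\label{eq:columns}
(1+\eta)^{-2}M_\ell\preceq M_\ell'\preceq(1+\eta)^2M_\ell.
\end{equation}

\emph{Removing rows.} Put $u_i:=(M_\ell')^{-1/2}(A_\ell)_{i\cdot}^\tp$ and
$\tau_i:=\|u_i\|^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared
singular values of $A_\ell(4^\ell D)^{-1/2}$, whose $k$-th column has norm
at most $N_\ell/k$. The Eckart--Young theorem gives
\[
\sum_i\tau_i=\sum_k\frac{\lambda_k}{1+\lambda_k}
\le N_\ell+\sum_{k>N_\ell}\lambda_k
\le N_\ell+\sum_{k>N_\ell}\frac{N_\ell^2}{k^2}\le3N_\ell.
\]
Suppose that we know numbers $\tilde\tau_i$ with
$\tau_i\le\tilde\tau_i\le\Oc(L^2)\tau_i$. Keep the $i$-th row of $A_\ell$
independently with probability
$q_i:=\min\{1,C\eta^{-2}\log(N/\varepsilon)\tilde\tau_i\}$ and divide it by
$\sqrt{q_i}$. Call the resulting matrix $C_\ell$ and set
$H_\ell:=C_\ell^\tp C_\ell+4^\ell D$. By \eqref{eq:bernstein}, very likely
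$(1-\eta)M_\ell'\preceq H_\ell\preceq(1+\eta)M'_\ell$. Together with
\eqref{eq:columns}, this means
\begin{equation}\label{eq:rows}
e^{-4\eta}M_\ell\preceq H_\ell\preceq e^{4\eta}M_\ell.
\end{equation}
By the Chernoff bound, $C_\ell$ very likely has $\Ot(N_\ell+1)$ rows. Each
has at most $\min\{p,|\mathcal I_\ell|\}$ nonzero entries. The matrix
$H_\ell$ is thus the direct sum of a diagonal matrix and a block on
$\mathcal I_\ell$, and a product with this block costs $\Ot(pN_\ell)$.

\emph{Recursion.} For $\ell=L,\ldots,0$, we construct a symmetric matrix
$B_\ell$ with the same block structure such that the spectrum of
$B_\ell H_\ell$ lies in $[1/\kappa_\ell,1]$. We start from $H_L=4^LD$,
$B_L:=H_L^{-1}$ and $\kappa_L:=1$. With $\rho:=e^{8\eta}$,
\eqref{eq:rows} implies
$H_{\ell+1}/(4\rho)\preceq H_\ell\preceq\rho H_{\ell+1}$. For
$B':=B_{\ell+1}/\rho$, the spectrum of $B'H_\ell$ therefore lies in
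$[1/K,1]$, where $K:=4\rho^2\kappa_{\ell+1}$. With $w:=1+1/K$, we define
\[
B_\ell:=\frac4{w^2}\big(wB'-B'H_\ell B'\big)
\]
on $\mathcal I_\ell$, and $B_\ell:=H_\ell^{-1}$ on its complement. This is
possible since $\mathcal I_{\ell+1}\subset\mathcal I_\ell$. The polynomial
$4y(w-y)/w^2$ maps $[1/K,1]$ into $[4K/(K+1)^2,1]$. As
$(K+1)^2/(4K)\le K/4+1$, we may take
$\kappa_\ell:=\rho^2\kappa_{\ell+1}+1$. Consequently,
$\kappa_\ell\le(L+1)\rho^{2L}=e(L+1)$, and $B:=e^{-4\eta}B_0$ satisfies
the claimed inequalities.

A product with the block of $B_\ell$ on $\mathcal I_\ell\neq\emptyset$
requires two products with the block of $B_{\ell+1}$ on
$\mathcal I_{\ell+1}$ and $\Ot(pN_\ell)$ further operations. The total cost
is $\sum_\ell2^\ell\,\Ot(pN_\ell)=\Ot(pN)$.

\emph{Setup.} It remains to obtain the $\tilde\tau_i$ on level $\ell$ once
level $\ell+1$ is available. The matrix
\[
F:=\begin{bmatrix}C_{\ell+1}\\2^{\ell+1}D^{1/2}\end{bmatrix}B_{\ell+1}
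\quad\text{satisfies}\quad
\kappa_{\ell+1}^{-2}H_{\ell+1}^{-1}\preceq F^\tp F\preceq H_{\ell+1}^{-1}.
\]
Moreover, $H_{\ell+1}$ and $M'_\ell$ agree up to an absolute factor.
Sketching $F$ against the rows of $A_\ell$ and rescaling hence yields the
$\tilde\tau_i$ at cost $\Ot(pN)$.
\end{proof}

\begin{corollary}\label{cor:solver}
Let $A$ be a dictionary of overlap $p$, let $D$ be $m$-graded with an
integer $m\le\sqrt N$, and let $\beta\ge1$. Assume that the symmetric matrix
$H$ satisfies
\[
(3\beta)^{-1}(A^\tp A+D)\preceq H\preceq2(A^\tp A+D),
\]
that a product with $H$ costs $\Oc(pN)$, and that
$\|H\|,\|H^{-1}\|\le(N/\varepsilon)^{\Oc(1)}$. Then, very likely, $H^{-1}$
can be applied at cost $\Ot(\beta pN)$ after a setup of cost
$\Ot((m+1)\beta pN)$.
\end{corollary}

\begin{proof}
For $m=0$, we use the Richardson iteration with the preconditioner $B/2$
from Lemma~\ref{lem:precond}. A fixed number
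$\Oc(\beta\kappa\log(N/\varepsilon))$ of steps defines a symmetric linear
map, whose distance to $H^{-1}$ is below any given power of
$\varepsilon/N$.

For $m>0$, deleting the indices of the $m$ smallest entries of $D$ leaves a
$0$-graded matrix. The first case thus applies to the remaining principal
block of $H$. We compute the Schur complement on the deleted indices by at
most $m$ solves and invert it at cost $\Oc(m^3)=\Oc(mN)$. By block
elimination, an application of $H^{-1}$ then takes two solves and
$\Oc(pN+m^2)=\Oc(pN)$ further operations. All blocks and inverses involved
have norm $(N/\varepsilon)^{\Oc(1)}$. It therefore suffices to perform the
solves up to a fixed power of $\varepsilon/N$.
\end{proof}

\section{Construction of samplets}\label{sec:construction}
\subsection{Perturbed primitives}
The columns of a dictionary will serve as primitives. A diagonal matrix
$\Delta$ specifies by how much each of them may be changed.

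\begin{assumption}\label{ass}
$A\in\R^{N\times r}$ is a dictionary of overlap $p$ with
$1\le r\le r_0:=\lfloor c_0N/\log N\rfloor$, where $c_0>0$ is a small
absolute constant. The diagonal matrices $\Delta$ and $D$ satisfy
$0\preceq\Delta\preceq I$ and $N^{-b}I\preceq D\preceq I$ for a fixed $b$.
The matrix $D$ is $m$-graded with an integer $m\le\sqrt N$, and
\[
G:=A^\tp A+\Delta^2\succeq D/\beta\quad\text{for some }1\le\beta\le N.
\]
\end{assumption}

For every dictionary with $r\le r_0$, the assumption holds with
$\Delta_{kk}=k/N$, $D=\Delta^2$, $m=0$ and $\beta=1$. In general, it
implies
\begin{equation}\label{eq:G}
(2\beta)^{-1}(A^\tp A+\Delta^2+D)\preceq G\preceq A^\tp A+\Delta^2+D,
\end{equation}
so that Corollary~\ref{cor:solver} applies to $G$. We first look for points
which carry only a small part of any combination of primitives.

\begin{lemma}\label{lem:private}
At cost $\Ot((m+1)\beta pN)$ and with probability $1-\Oc(N^{-2})$, one finds
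a set $S$ of $2r$ row indices such that
\begin{equation}\label{eq:private}
\sum_{i\in S}(Ac)_i^2\le\frac1{100}\,c^\tp Gc\quad\text{for all }c\in\R^r.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_i:=G^{-1/2}A_{i\cdot}^\tp$ and $\tau_i:=\|u_i\|^2$. Then
$\sum_iu_iu_i^\tp\preceq I$ and $\sum_i\tau_i\le r$. Sketching
$F:=[A^\tp,\Delta]^\tp G^{-1}$ with the help of Corollary~\ref{cor:solver}
gives estimates $\tilde\tau_i\ge0$ with
$\tau_i/2-1/N\le\tilde\tau_i\le2\tau_i+1/N$. Their sum is at most $3r$. The
$\lceil N/2\rceil$ indices with the smallest estimates thus satisfy
$\tilde\tau_i\le6r/N$ and $\tau_i\le14r/N$.

Select each of these indices independently with probability $1/200$, and
apply \eqref{eq:bernstein} with $R=14r/N$ and $\eta=1/200$. If $c_0$ is
small, the selected matrices $u_iu_i^\tp$ sum to at most $I/100$, except
with probability $N^{-2}$. Except with exponentially small probability, at
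least $N/800\ge2r$ indices are selected. We keep any $2r$ of them.
\end{proof}

Split $S$ into two halves, and let $Z,E\in\R^{N\times r}$ consist of the
corresponding coordinate vectors. The \emph{perturbed primitives} are the
columns of
\[
\tilde A:=A+Z\Delta.
\]
Each primitive is hence changed at one point. We have
$\|\tilde Ac\|^2=c^\tp Gc+2(Z^\tp Ac)^\tp\Delta c$ and
$E^\tp\tilde A=E^\tp A$. Therefore, \eqref{eq:private} yields
\begin{equation}\label{eq:perturbed}
\tfrac45G\preceq\tilde A^\tp\tilde A\preceq\tfrac65G,\qquad
\|E^\tp\tilde Ac\|\le\tfrac15\|\tilde Ac\|.
\end{equation}
In particular, $\tilde A$ has full column rank.

\subsection{Multiscale hierarchy}
For $0\le j\le\lceil\log_2r\rceil$, let $r_j:=\min\{2^j,r\}$, and set
$r_{-1}:=0$. Let $\tilde A_j$ consist of the first $r_j$ columns of
$\tilde A$, and let $V_j$ be its range. The coordinate vectors of
$\R^{r_j}$ with indices $r_{j-1}<k\le r_j$ form a matrix $J_j$. The samplets
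on level $j$ are the columns of
\begin{equation}\label{eq:Wj}
W_j:=\tilde A_jG_j^{-1}J_jS_j^{1/2},\quad\text{where }
G_j:=\tilde A_j^\tp\tilde A_j,\quad S_j:=(J_j^\tp G_j^{-1}J_j)^{-1}.
\end{equation}
Indeed, $W_j^\tp W_j=I$ and $\tilde A_j^\tp W_j=J_jS_j^{1/2}$. The columns of
$W_j$ thus form an orthonormal basis of $V_j\ominus V_{j-1}$, where
$V_{-1}:=\{0\}$. Note that \eqref{eq:Wj} does not refer to the samplets of
coarser levels, so the costs of the levels will add up rather than
multiply. We collect all levels in $W:=[W_0,W_1,\ldots]\in\R^{N\times r}$.

To obtain the remaining $N-r$ samplets, we use a variant of a block
reflector, compare \cite{SP88}. Let $E_\perp$ consist of the $N-r$
coordinate vectors which do not occur in $E$, and set
\[
Y:=(I-WW^\tp)(I-EW^\tp)E_\perp.
\]

\begin{lemma}\label{lem:Y}
It holds $W^\tp Y=0$ and $\|Y^\tp Y-I\|\le11/25$.
\end{lemma}

\begin{proof}
The first claim is clear. By \eqref{eq:perturbed}, we have
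$\|E^\tp W\|\le1/5$. For a unit vector $y$, write $E_\perp y=Wc+x$ with
$W^\tp x=0$. Then $\|c\|^2+\|x\|^2=1$ and $Yy=x-(I-WW^\tp)Ec$. Since
$E^\tp E_\perp=0$, it holds $x^\tp Ec=-c^\tp W^\tp Ec$. Therefore,
\[
\|Yy\|^2=\|x\|^2+\|c\|^2-\|W^\tp Ec\|^2+2c^\tp W^\tp Ec,
\]
which differs from $1$ by at most $1/25+2/5$.
\end{proof}

The \emph{samplet basis} is now defined by
\begin{equation}\label{eq:Sigma}
\Sigma:=\big[W,\;Y(Y^\tp Y)^{-1/2}\big].
\end{equation}

\subsection{Properties of the basis}
All samplets beyond level $j$ annihilate the first $r_j$ perturbed
primitives. For the original primitives, this has the following
consequence.

\begin{theorem}\label{thm:moments}
Let Assumption~\ref{ass} and \eqref{eq:private} hold. Then $\Sigma$ is an
orthogonal matrix. If $c\in\R^r$ is supported in the first $n\le r$
coordinates, then
\begin{equation}\label{eq:moments}
\|(I-\Pi_{2n})Ac\|\le\|\Delta c\|.
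\end{equation}
\end{theorem}

\begin{proof}
Orthogonality follows from Lemma~\ref{lem:Y}. Choose $j$ with
$n\le r_j<2n$. Then $\tilde Ac\in V_j$ lies in the range of $\Pi_{2n}$, and
$\|Ac-\tilde Ac\|=\|Z\Delta c\|=\|\Delta c\|$.
\end{proof}

\section{Discrete samplet transform}\label{sec:transform}
The matrix $\Sigma$ is dense in general and is never formed. We reduce its
application to graded linear systems. The square roots are treated by
quadrature of a resolvent integral, compare \cite{HHT08}.

\begin{theorem}\label{thm:cost}
Under Assumption~\ref{ass}, the following holds with probability at least
$1-1/N$. The set $S$ satisfies \eqref{eq:private}, and $\Sigma$ and
$\Sigma^\tp$ can be applied at cost $\Ot(\beta pN)$ after a setup of cost
$\Ot((m+1)\beta pN)$. The constants depend only on $b$.
\end{theorem}

\begin{proof}
From $(G_j+t^2J_jJ_j^\tp)G_j^{-1}J_j=J_j(I+t^2S_j^{-1})$ and
$\int_0^\infty(1+t^2/\lambda)^{-1}\,\mathrm dt=\frac\pi2\sqrt\lambda$, we
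obtain
\begin{equation}\label{eq:integral}
W_j=\frac2\pi\int_0^\infty\tilde A_j\,(G_j+t^2J_jJ_j^\tp)^{-1}J_j\,\mathrm dt.
\end{equation}
The substitution $t=e^y$ turns the scalar integrand into
$\frac12\sqrt\lambda\operatorname{sech}(y-\log\sqrt\lambda)$. By Poisson
summation, the trapezoidal rule with step size $h\le1$ has the relative
error $\Oc(e^{-\pi^2/h})$, uniformly in $\lambda$. The spectrum of $S_j$
lies between the extreme eigenvalues of $G_j$, and hence in $[N^{-C},N^C]$.
We may thus truncate the rule to $|y|=\Oc(\log(N/\varepsilon))$. With
$\Oc(\log^2(N/\varepsilon))$ nodes, the quadrature of \eqref{eq:integral}
equals $W_jg(S_j)$, where $|g-1|$ is below any given power of
$\varepsilon/N$ on the spectrum of $S_j$.

Let $D_j$ be the leading $r_j\times r_j$ block of $\Delta^2+D$. For each
node $t$, the diagonal matrix $D_j+t^2J_jJ_j^\tp$ is $m$-graded. In view of
\eqref{eq:G} and \eqref{eq:perturbed}, Corollary~\ref{cor:solver} applies to
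$H=G_j+t^2J_jJ_j^\tp$, with this diagonal matrix and the first $r_j$ columns
of $A$. There are $\Ot(1)$ pairs $(j,t)$. Hence, very likely, $W$ and
$W^\tp$ can be applied within the stated cost. The same follows for $Y$ and
$Y^\tp$.

Finally, we expand
\[
(Y^\tp Y)^{-1/2}=\sum_{k\ge0}\binom{-1/2}{k}(Y^\tp Y-I)^k.
\]
The coefficients are bounded by $1$. By Lemma~\ref{lem:Y},
$\Oc(\log(N/\varepsilon))$ terms suffice, and a small error in $Y$ is
amplified only by a constant factor. Adding the failure probabilities of
Lemma~\ref{lem:private} and of the solvers gives $\Oc(N^{-2})\le1/N$.
\end{proof}

\section{Compression of data}\label{sec:compression}
\subsection{Multiwavelet expansion}
As primitives, we choose tensor products of the multiwavelets from
\cite{Alp93} of degree $q=\lceil s\rceil$. Dyadic intervals are half-open,
except at the point $1$. The univariate orthonormal basis consists of the
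constant $1$ and of at most $2q+1$ functions $\psi_{I,e}$ for each dyadic
interval $I\subset[0,1]$. These are supported in $I$ and polynomial on both
halves of $I$. For $I=[0,1]$, they include the nonconstant Legendre
polynomials. We use the standard estimates
\begin{equation}\label{eq:univariate}
|\psi_{I,e}|\le C_1|I|^{-1/2},\qquad
\sum_{I,e}|I|^{-2s}(g,\psi_{I,e})_{L^2}^2
\le C_2^2\,\big\|g-\textstyle\int g\big\|_{H^s(0,1)}^2
\end{equation}
with $C_1,C_2\ge1$. The second one is the direct estimate for piecewise
polynomials of order $q+1>s$, see \cite[Chapter~12]{DL93}.

A \emph{shape} $\omega$ consists of a set $u\subset\{1,\ldots,d\}$ of active
variables together with a level $j_i$ and a type $e_i$ for each $i\in u$.
The tensor products $\psi_{\omega,R}$ of this shape are indexed by their
supporting boxes $R$. These boxes partition $[0,1]^d$ and have the volume
$v_\omega=\prod_{i\in u}2^{-j_i}$. We set
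\[
\gamma_u:=\prod_{i\in u}\gamma_i,\qquad z_\omega:=\gamma_uv_\omega,\qquad
\varphi_{\omega,R}:=C_1^{-|u|}v_\omega^{1/2}\psi_{\omega,R},
\]
so that $|\varphi_{\omega,R}|\le1$. Tensorizing \eqref{eq:univariate} shows
that every $f$ with $\|f\|_{H^s_\gamma}\le1$ has an expansion
\begin{equation}\label{eq:expansion}
f=\sum_\omega\alpha_\omega\sum_Rb_{\omega,R}\,\varphi_{\omega,R},\qquad
\sum_{\omega,R}b_{\omega,R}^2\le1,\qquad
\alpha_\omega:=(C_1C_2)^{|u|}\gamma_uv_\omega^{s-1/2}.
\end{equation}

In both settings and for all $C,\delta>0$, we have
\begin{equation}\label{eq:weights}
\sup_uC^{|u|}\gamma_u^\delta\le\prod_i\max\{1,C\gamma_i^\delta\}\lesssim1,
\qquad
\sum_\omega z_\omega^\delta
\le\prod_i\Big(1+\frac{(2q+1)\gamma_i^\delta}{1-2^{-\delta}}\Big)\lesssim1.
\end{equation}
With $\vartheta:=\min\{1/2,s-1/2\}$, it follows that
\begin{equation}\label{eq:amplitude}
\alpha_\omega\lesssim\gamma_u^{1/2}v_\omega^{s-1/2}
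\le\min\{v_\omega^{s-1/2},z_\omega^\vartheta\}.
\end{equation}
Hence, \eqref{eq:expansion} converges absolutely and uniformly. Its sum
equals $f$ at every point, since the piecewise polynomial $L^2$-projections
of a continuous function on uniform dyadic grids converge uniformly.

We number the shapes $\omega=1,2,\ldots$ by decreasing $z_\omega$. This list
does not depend on $X$ and is regarded as given. Let $P(n)\ge1$ be the
smallest integer with
\[
\sum_{\omega>P(n)}z_\omega^{2\vartheta}\le n^{-2s}.
\]
In setting (F), there are $\Oc((j+1)^d)$ shapes with $z_\omega\ge2^{-j}$, so
that $P(n)\lesssim\log^d(2n)$. In setting (W), \eqref{eq:weights} gives
$z_\omega\lesssim\omega^{-1/\delta}$ for all $\delta>0$. In either case,
$P(n)\le\Lambda(n)$.

Put $P:=P(N)$. If $P>1$, minimality and \eqref{eq:weights} yield
$N^{-2s}<\sum_{\omega\ge P}z_\omega^{2\vartheta}\lesssim z_P^\vartheta$,
while $z_1=1$. Using the first part of \eqref{eq:weights} and
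$\gamma_u\ge z_\omega$, we arrive at
\begin{equation}\label{eq:U}
z_P\ge N^{-C},\qquad\max_{\omega\le P}|u|\lesssim\log N,\qquad
U:=\max_{\omega\le P}C_1^{2|u|}\le\Lambda(N).
\end{equation}

\subsection{A dictionary adapted to the points}
A box matters if it is large or if it contains many points, an idea that
goes back to Birman and Solomyak \cite{BS67}. For $\omega\le P$ and each box
$R$ of this shape which meets $X$, we define
\[
\mu_{\omega,R}:=v_\omega+\frac{\#\{i:x_i\in R\}}N,\qquad
a_{\omega,R}:=(N\mu_{\omega,R})^{-1/2}\,[\varphi_{\omega,R}(x_i)]_{i=1}^N.
\]
These vectors have norm at most $1$, and each point lies in at most $P$ of
their supports. We sort them by decreasing $\mu_{\omega,R}/\omega^2$ and
write $a_k$, $\mu_k$, $v_k$, $\omega_k$ and $b_k$ for the quantities at
position $k$. By \eqref{eq:U}, computing and sorting the vectors costs
$\Ot(PN)$. Since $\sum_R\mu_{\omega,R}\le2$ for each shape, we have
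\begin{equation}\label{eq:mu}
\sum_k\mu_k\le2P,\qquad\mu_k\le4\omega_k^2/k.
\end{equation}

\begin{lemma}\label{lem:approx}
Let $\|f\|_{H^s_\gamma}\le1$ and $1\le n\le N$. There are coefficients
$c_k$, which vanish for $k>n$, such that
\[
\Big\|f_X-\sum_kc_ka_k\Big\|\le\Lambda(n)n^{-s},\qquad
\sum_kk^{2s}c_k^2\le\Lambda(n),\qquad
\sum_k\frac{c_k^2}{v_k^{2s-1}\mu_k}\lesssim1.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:amplitude} and the Cauchy--Schwarz inequality, the shapes
$\omega>P(n)$ contribute $\Oc(n^{-s})$ to \eqref{eq:expansion} at each point.
The other shapes contribute $\sum_k\hat c_ka_k$ to $f_X$, where
$\hat c_k:=\alpha_{\omega_k}\mu_k^{1/2}b_k$ if $\omega_k\le P(n)$ and
$\hat c_k:=0$ otherwise. For $\omega_k\le P(n)$, the estimates
\eqref{eq:amplitude} and \eqref{eq:mu} give
\[
|\hat c_k|\lesssim v_k^{s-1/2}\mu_k^{1/2}|b_k|\le\mu_k^s|b_k|
\le\big(4P(n)^2/k\big)^s|b_k|.
\]
Let $c_k:=\hat c_k$ for $k\le n$. The last two claims follow at once. The
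omitted terms have overlap at most $P(n)$. As in \eqref{eq:overlap}, their
sum has norm $\Oc(P(n)^{2s+1/2}n^{-s})$.
\end{proof}

Let $A$ consist of the first $r_0$ vectors $a_k$, or of all of them if there
are fewer. This is a dictionary of overlap $P$. Given $2\le n\le N$, we set
\[
n':=\min\{\lfloor n/2\rfloor,r_0\}\gtrsim n/\log n
\]
and take $c$ from Lemma~\ref{lem:approx} with $n'$ in place of $n$. Whenever
$\Delta$ satisfies Assumption~\ref{ass}, Theorem~\ref{thm:moments} yields
\begin{equation}\label{eq:split}
E_n(f)\le\Lambda(n)n^{-s}+\|\Delta c\|.
\end{equation}
The cost is bounded by Theorem~\ref{thm:cost}. It remains to choose $\Delta$.

\subsection{Arbitrary points}
\begin{proof}[Proof of Theorem~\ref{thm:main}\,(a), (c) and (d)]
We take $D=\Delta^2$ and $\beta=1$. By Lemma~\ref{lem:approx},
\[
\|\Delta c\|\le\Lambda(n)\max_{k\le n'}\Delta_{kk}k^{-s}.
\]
In cases (a) and (c), let $\Delta_{kk}:=k/N$ and $m:=0$. The maximum is at
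most $n^{1-s}/N\le n^{-s}$ if $s\le1$, and at most $1/N$ if $s>1$.

In case (d), let $m:=\lfloor\sqrt N\rfloor$. We set $\Delta_{kk}:=N^{-s}$ for
$k\le m$ and $\Delta_{kk}:=k/N$ otherwise. Then $D$ is $m$-graded, and the
maximum is at most $\max\{N^{-s},(m+1)^{1-s}/N\}\le N^{-(s+1)/2}$.
\end{proof}

\subsection{Partly random points}
The random points make a perturbation of the primitives with large supports
unnecessary. The other points may still render the Gram matrix
ill-conditioned, but only in a way that the graded solver can handle.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(b)]
Let $X'$ denote the $N'\ge\varrho N$ random points, and set
\[
h:=\frac{C_3PU\log N}{\varrho N}
\]
with a large constant $C_3$. We call a shape $\omega\le P$ \emph{coarse} if
$v_\omega\ge h$ and \emph{fine} otherwise. With probability at least $1-1/N$,
the following two statements hold.
\begin{enumerate}
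\item[(i)] Every $g$ in the span of the $\psi_{\omega,R}$ of coarse shapes
satisfies $\sum_{x\in X'}g(x)^2\ge\frac12N'\|g\|_{L^2}^2$.
\item[(ii)] Every box of a fine shape contains at most $6hN$ points of $X'$.
\end{enumerate}
Statement (i) is the stability estimate of \cite{CDL13}. It concerns at most
$P/h\le N$ orthonormal functions, whose squares sum to at most $PU/h$ at each
point. It thus follows from \eqref{eq:bernstein} with $\eta=1/2$ and the norm
bound $PU/(hN')\le1/(C_3\log N)$. For (ii), the Chernoff bound gives the
failure probability $2^{-6hN}$ per box, and there are at most
$P/z_P\le N^{\Oc(1)}$ boxes by \eqref{eq:U}. Both statements depend on $X'$
only.

We now define
\[
D_{kk}:=\min\{1,h/\mu_k\},\qquad
\Delta_{kk}:=\begin{cases}0,&\text{if }v_k\ge h,\\
D_{kk}^{1/2},&\text{if }v_k<h,\end{cases}
\]
and verify Assumption~\ref{ass} with $m=0$. Clearly,
$N^{-1}I\preceq D\preceq I$. For $t<1$, \eqref{eq:mu} shows that at most
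$2Pt^2/h\le tN$ entries of $D$ are bounded by $t^2$. For $t\ge1$, the bound
$tN$ is trivial. Hence, $D$ is $0$-graded.

Let $A'$ consist of the rows of $A$ which belong to $X'$. Split an arbitrary
vector $y=y_{\mathrm c}+y_{\mathrm f}$ into its coarse and fine components.
By (i) and the orthonormality of the $\psi_{\omega,R}$, we find
\[
\|A'y_{\mathrm c}\|^2\ge\frac\varrho{2U}\sum_{v_k\ge h}\frac{v_k}{\mu_k}y_k^2
\ge\frac\varrho{2U}\,y_{\mathrm c}^\tp Dy_{\mathrm c}.
\]
By (ii), a fine column of $A'$ has squared norm at most
$\min\{1,6h/\mu_k\}\le6D_{kk}$. Thus, \eqref{eq:overlap} gives
$\|A'y_{\mathrm f}\|^2\le6P\|\Delta y\|^2$. Since
$\|A'y_{\mathrm c}\|\le\|Ay\|+\|A'y_{\mathrm f}\|$, we conclude
\[
y^\tp Dy\le\frac{2U}\varrho\big(2\|Ay\|^2+12P\|\Delta y\|^2\big)+\|\Delta y\|^2
\le\frac{25PU}\varrho\,y^\tp Gy.
\]
Assumption~\ref{ass} therefore holds with $\beta=25PU/\varrho\le\Lambda(N)$.
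None of $A$, $\Delta$, $D$ and $\beta$ requires the knowledge of $X'$.

Finally, the last estimate of Lemma~\ref{lem:approx} yields
\[
\|\Delta c\|^2\le\sum_{v_k<h}\frac h{\mu_k}c_k^2
\le h^{2s}\sum_k\frac{c_k^2}{v_k^{2s-1}\mu_k}\lesssim h^{2s}.
\]
We have $h^s\le\Lambda(N)N^{-s}$. As $n\le N$, this is at most
$\Lambda(n)n^{-s}$ in both settings, and \eqref{eq:split} gives the claim.
\end{proof}

\subsection{Sums of low-dimensional functions}
Dictionaries can simply be merged. This covers data of high dimension
without any decay of weights, provided that only few variables interact.

\begin{corollary}\label{cor:features}
Consider setting \emph{(F)} with $s>1/2$. Let $X$ be any set of $N$ objects,
and let maps $\pi_1,\ldots,\pi_T\colon X\to[0,1]^d$ be given. With
probability at least $1-1/N$, one obtains an orthonormal basis with setup and
transform of cost $\Ot(T\Lambda(N)N)$ such that, for all $1\le n\le N$,
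\[
E_n\Big(\sum_{t=1}^Tg_t\circ\pi_t\Big)
\le\Lambda(N)\bigg(\Big(\frac Tn\Big)^s+\frac TN\bigg)
\sum_{t=1}^T\|g_t\|_{H^s_{\mathrm{mix}}}.
\]
\end{corollary}

\begin{proof}
Form the list of vectors $a_k$ for each of the point sets $\pi_t(X)$, pad the
lists with zero vectors, and interleave them. The first $r_0$ vectors form a
dictionary of overlap $TP$, for which we take $\Delta_{kk}=k/N$. Let
$n':=\lfloor\min\{n/2,r_0\}/T\rfloor$. If $n'=0$, then $T/n\gtrsim1/\log N$,
and the claim follows from
$\|g_t\|_\infty\lesssim\|g_t\|_{H^s_{\mathrm{mix}}}$. Otherwise,
$n'\gtrsim n/(T\log N)$. We apply Lemma~\ref{lem:approx} with $n'$ to each
$g_t$ and use \eqref{eq:moments}. The $k$-th vector of each list is perturbed
by at most $Tk/N$, and $\max_{k\le n'}Tk^{1-s}/N\le T/N+(n')^{-s}$. Summation
over $t$ gives the claim.
\end{proof}

For example, let $X\subset[0,1]^{d'}$ and let the $\pi_t$ be all coordinate
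projections onto $d$ variables. Then the corollary covers all interactions of
order at most $d$, with cost and error bounds that are polynomial in the
ambient dimension $d'$.

\section{Conclusion}\label{sec:conclusion}
For scattered data of mixed smoothness, a sparse basis and a fast transform
are different requirements. Sparsity limits the exponent to $2s/d$ on
uniformly random points. A transform of almost linear cost is compatible with
the optimal exponent $s$ on these points, also after arbitrary points of a
comparable number have been added, and on all point sets if $s\le1$.

For arbitrary points and $s>1$, our result is incomplete.
Theorem~\ref{thm:main}\,(d) gives the optimal exponent for
$n\le N^{(s+1)/(2s)}$, but only the exponent $(s+1)/2$ over the whole range
$n\le N$. We do not know whether this gap can be closed. The best exponent for
sparse bases is open as well. Since the new bases are not local, we make no
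claim about the detection of singularities. Finally, the analysis assumes exact
arithmetic, and the logarithmic factors are large. Reducing them and
understanding the effect of rounding errors are the next steps towards a
practical method.

\end{document}
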